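# A Subexponential Image Space Algorithm for Multiplicative Programs over Matchings, Matroid Intersections, Flows, and Closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the exact minimization of a product of powers of $p$ positive affine functions over four classes of polytopes: perfect matchings on $\nu$ vertices, common bases of two matroids of rank $\nu$, flows on $\nu$ nodes, and difference constraints in $\nu$ variables. Suppose that $p$ is fixed, that the constraint data are integers, and that the number and ranges of the variables are polynomial in $\nu$. We prove that the image of the feasible set in $\mathbb R^p$ has at most $2^{O(\sqrt{\nu}\log^2\nu)}$ vertices, whatever the coefficients of the factors. For rational data and fixed rational exponents, the problem is solved exactly within the same bound times a polynomial in the input length. In particular, the parametric assignment problem has subexponentially many breakpoints; the best previous bound known to us is $2^{O(\nu)}$. For difference constraints the square root is optimal, unconditionally for the number of vertices and under the Exponential Time Hypothesis for the running time.

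## 1. Introduction

We are concerned with the exact solution of

$$
(\mathrm{MP}):\quad \min\ \phi(x)=\prod_{j=1}^p(c_j^Tx+d_j)^{\gamma_j}\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid Ax\le b\},
$$

where $X$ is a nonempty polytope on which every factor is positive. Write $t(x)=Cx+d$ for the vector of factors, and call $Y=t(X)$ the *image set*. The feasible set belongs to one of the following classes, each with a size parameter $\nu\ge2$.

- **(X1)** The perfect matching polytope of a graph with $\nu$ vertices. The bipartite case is the assignment problem.
- **(X2)** The common base polytope of two matroids of rank $\nu$, given by independence oracles.
- **(X3)** The flow polytope of a network with $\nu$ nodes, integer supplies, and integer arc bounds in $[0,U]$.
- **(X4)** A polytope in $n=\nu$ variables defined by integer bounds in $[0,U]$ and constraints $x_i-x_j\le b_{ij}$ with integer $b_{ij}$. This class contains the closure problem and a formulation of the minimum cut problem.

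Put $U=1$ in (X1) and (X2), and set $M=3(n+\nu)U$. For rational data, $L$ denotes the input length.

Such problems arise when several linear criteria, such as cost and time, are multiplied to evaluate an assignment or a flow. Image space methods, including that of Zhou, Li, Gao, and Hou [1], rest on the expectation that $Y$ is much simpler than $X$. For positive exponents an optimum occurs at a vertex of $Y$, so the basic question is how many vertices $Y$ can have. For $p=2$, this amounts to counting the breakpoints of a linear problem whose costs depend on one parameter.

Over general polytopes, (MP) is NP-hard with two factors (Matsui [2]). The iteration estimate in [1, Theorem 4], which is logarithmic in the accuracy, counts bisections along one branch rather than the size of the tree, so it does not give a polynomial algorithm. Approximation schemes are known for a fixed number of factors [3–5]. Exact methods are efficient under random perturbation [6], for polytopes with few edge directions [7], and for bipartite matchings with costs in unary [8].

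Less is known for arbitrary costs. Parametric shortest paths have $\nu^{\Theta(\log\nu)}$ breakpoints in the worst case [9, 10]. Flows with exponentially large capacities can have exponentially many [10, 11], so some dependence on $U$ is necessary. Eppstein [12] gave polynomial bounds for closures in special partial orders. For the assignment polytope, Hrubeš and Yehudayoff [13] place the largest number of vertices of a planar image between $2^{\Omega(\log^2\nu)}$ and $2^{O(\nu)}$, and pose its determination as an open problem. They note that a subexponential bound would follow from the $\tau$-conjecture for Newton polygons [14]. We know of no earlier unconditional bound of this kind.

The results of this paper are as follows.

1. In all four classes, $Y$ has at most $M^{O(\sqrt{p\nu}\log\nu+p\log^2\nu)}$ vertices. For rational data they can be listed within this bound times $L^{O(1)}$ (Theorem 5).
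2. Parametric perfect matching in a simple graph, bipartite or not, has $2^{O(\sqrt\nu\log^2\nu)}$ breakpoints. A perfect matching minimizing the product of a fixed number of positive costs can be found in time $2^{O(\sqrt\nu\log^2\nu)}L^{O(1)}$ (Corollary 1).
3. In (X4) with $U=1$ and $2\le p\le\nu$, the exponent $\sqrt{p\nu}$ in the vertex bound is optimal up to logarithmic factors. For $p=2$, the same holds for the running time under the Exponential Time Hypothesis (Theorem 6).

We do not claim that the bound is sharp for matchings.

The algorithm divides the space of linear functions on $Y$ into cells. Within a cell, the relative costs of all short integer vectors are nearly constant. Whenever short vectors generate the directions of the current feasible set, this information forces a constraint to be tight. Otherwise the algorithm branches, and a potential function shows that little branching is needed in total.

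Three ingredients have precedents. Deducing a tight constraint from approximate costs is due to Tardos [15]. Our separators use region growing [16, 17]. Short cycles on faces of matching polytopes are central to the isolation results in [18, 19].

Section 2 reformulates the problem and constructs the cells. Section 3 gives the algorithm and its analysis. Section 4 presents worst-case examples, and Section 5 concludes.

## 2. Equivalent Problem and Its Cell Decomposition

A finite set $\Lambda$ of integer points of $X$ is a *complete list* if $t(\Lambda)$ contains every vertex of $Y$. Given such a list, (MP) is equivalent to

$$
(\mathrm{P1}):\quad \min\ \phi(x)\quad\text{s.t.}\quad x\in\operatorname{conv}\Lambda .
$$

**Lemma 1.** *Let $\Lambda$ be a complete list.*

*(i) If all $\gamma_j\ge0$, some member of $\Lambda$ is optimal for (MP).*

*(ii) For rational data, fixed $p$, and fixed rational exponents of arbitrary signs, an exact optimal solution of (MP), with algebraic coordinates, can be computed from $\Lambda$ in time $|\Lambda|^{p+1}L^{O(1)}$.*

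*Proof.* In (i), the function $\sum_j\gamma_j\ln t_j$ is concave, so it attains its minimum at a vertex of $Y$.

In (ii), Carathéodory's theorem allows us to restrict attention to convex combinations of $p+1$ members of $\Lambda$. For each choice of members, a fixed positive power of $\phi$ is a rational function of bounded degree in the $p+1$ weights. Minimizing it over the simplex, and comparing the minima, are real algebraic problems of fixed dimension and degree. They take polynomial time [20]. ∎

It remains to find a short complete list. Call $P\subseteq[0,U]^n$ *admissible* if it is a nonempty polytope with integer vertices, described by rows $a_i^Tx\le b_i$ with $a_i\in\{0,\pm1\}^n$ and $b_i\in\mathbb Z$. Equations count as two rows. All four classes are admissible, by total unimodularity and Edmonds' matching and matroid intersection theorems [21]. Nonempty faces of admissible polytopes are admissible.

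Let $K(P)$ be the linear space spanned by the differences of points of $P$. Fix a positive integer $\ell$, call $g\in\mathbb Z^n$ *short* if $\|g\|_1\le\ell$, and let $G(P)$ be the set of short vectors in $K(P)$. We say that $P$ is *$\ell$-generated* if any two of its vertices satisfy

$$
x-x'=\sum_{g\in G(P)}\mu_g\,g\quad\text{with}\quad\sum_g|\mu_g|\le M. \tag{1}
$$

For $w\in\mathbb R^n$, define

$$
|w|_P=\max_{g\in G(P)}w^Tg,\qquad \operatorname{osc}_P(w)=\max_{x,x'\in P}w^T(x-x').
$$

Since $G(P)=-G(P)$, the first quantity is a seminorm.

**Lemma 2.** *If $P$ is admissible and $\ell$-generated, then every $w$ satisfies*

$$
\frac{|w|_P}{M\ell}\le\operatorname{osc}_P(w)\le M|w|_P. \tag{2}
$$

*Proof.* The upper bound follows from (1).

Let $\bar x$ be the average of $\dim P+1$ affinely independent vertices. A row that is not tight on all of $P$ has slack at least $1$ at one of these vertices, and hence at least $1/(n+1)$ at $\bar x$. For $g\in G(P)$ we have $|a_i^Tg|\le\ell$, and $a_i^Tg=0$ if the row is tight on all of $P$. Thus both points $\bar x\pm g/((n+1)\ell)$ belong to $P$, which gives the lower bound. ∎

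A linear function $\lambda^Tt$ on the image space corresponds to the cost vector $C^T\lambda$. Put $R=2M^4\ell$ and consider the linear forms

$$
\lambda\longmapsto\lambda^TC(Rg-jg'),\qquad g,g'\text{ short},\quad j\in\mathbb Z,\quad |j|\le R. \tag{3}
$$

The zero sets of the nonzero forms divide $\mathbb R^p$ into open *cells*. Every form (3) has constant sign on each cell.

**Theorem 1.** *(i) There are $M^{O(p\ell)}$ cells. For rational $C$, a rational point of each can be computed in total time $M^{O(p\ell)}L^{O(1)}$.*

*(ii) Let $\lambda,\lambda^0$ lie in one cell, and put $w=C^T\lambda$ and $w^0=C^T\lambda^0$. For every admissible $P$, either $|w|_P=|w^0|_P=0$, or both are positive and*

$$
\left|\frac{w}{|w|_P}-\frac{w^0}{|w^0|_P}\right|_P\le\frac1R. \tag{4}
$$

*Proof.* There are $Q\le(2n+1)^{2\ell}(2R+1)=M^{O(\ell)}$ forms, and therefore at most $(Q+1)^p$ cells. Insert the hyperplanes one at a time, and use linear programming to find a point on each side of the new hyperplane in each existing cell, when there is one. This proves (i).

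The forms with $j=0$ show that $w^Tg$ and $(w^0)^Tg$ have the same sign for every short $g$. Thus the two seminorms vanish together. Suppose that they are positive. The forms with $j=R$ show that one vector $g'\in G(P)$ attains both.

For any $g\in G(P)$, the ratios $w^Tg/w^Tg'$ and $(w^0)^Tg/(w^0)^Tg'$ lie in $[-1,1]$. By (3), they compare in the same way with every number $j/R$. They therefore differ by at most $1/R$. ∎

**Remark.** Inequality (4) holds for all $P$ at once, however small $|w|_P$ is. This is why the magnitudes of the costs do not enter the vertex bound.

## 3. Algorithm, Convergence, and Its Complexity

The algorithm builds one search tree for each cell. Its nodes are admissible polytopes. A *branching of cost $\kappa$* replaces a node $P$ by at most $M^\kappa$ admissible subpolytopes that together contain all integer points of $P$. Empty candidates are discarded.

Fix an integer $\rho\ge16\ln^2(4\nu)$, and put

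$$
\ell=6\rho,\qquad \delta=\frac{2\ln(4\nu)}{\rho},\qquad \Gamma=\frac{32\nu\ln^2(4\nu)}{\rho}. \tag{5}
$$

In particular, $\rho\ge4$ and $\delta\ln(4\nu)\le1/8$.

All our systems have polynomial-time separation routines [21]. By [22], we can then optimize over a node in polynomial time, find affinely independent vertices spanning it, and find an optimal dual solution supported on at most $n$ of its rows. As in Lemma 2, $\bar x$ denotes the average of those vertices.

### 3.1. Branching Rules

The following lemma is a form of region growing [16, 17].

**Lemma 3.** *Let $H$ be a connected multigraph. Give node $i$ a positive integer length $h_i$, a positive integer cost $\kappa_i$, and the weight $\omega_i=h_i\kappa_i$. Give edge $ij$ the length $(h_i+h_j)/2$. Suppose that the total weight $W$ is at most $2\nu$ and that the diameter exceeds $\rho$.*

*Then one can partition the nodes in polynomial time into $N^-,N^0,N^+$, with $N^0\neq\emptyset$ and no edge between $N^-$ and $N^+$, so that*

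$$
\omega(N^-)\le W/2,\qquad \kappa(N^0)\le\delta V,\quad\text{where }V=\min\{\omega(N^-\cup N^0),\,W/2\}. \tag{6}
$$

*Proof.* Choose two nodes at distance greater than $\rho$, and let $D_i$ be the distance of node $i$ from the first. The intervals $I_i=[D_i-h_i/2,\,D_i+h_i/2]$ of adjacent nodes intersect. Define

$$
v(\theta)=\sum_i\kappa_i\,\operatorname{length}\bigl(I_i\cap(-\infty,\theta]\bigr).
$$

The two chosen nodes give $v(0)\ge1/2$ and $W-v(\rho)\ge1/2$. Hence $\ln(v/(W-v))$ increases by at most $2\ln(2W)$ on $[0,\rho]$. Its derivative is therefore at most $\delta$ at some $\theta\in(0,\rho)$ that is not an endpoint of any $I_i$. At this point,

$$
v'\le\delta\,v(W-v)/W\le\delta\min\{v,W-v\}.
$$

Let $N^0$ consist of the nodes whose intervals contain $\theta$. It is nonempty by connectivity, and $\kappa(N^0)=v'$. Let $N^-$ and $N^+$ consist of the nodes whose intervals lie to the left and to the right of $\theta$. No edge joins these two sets.

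If $v\le W/2$, then (6) follows from $\omega(N^-)\le v\le\omega(N^-\cup N^0)$. Otherwise exchange left and right. To find the partition, test each gap between consecutive endpoints. ∎

**Theorem 2.** *Each of the classes (X1)–(X4) has a polynomial-time rule that either specifies a branching of positive integer cost or correctly reports that the current node is $\ell$-generated. Along any sequence that starts at $X$ and consists of these branchings and arbitrary passages to nonempty faces, the total cost is at most $\Gamma$.*

*Proof.* For (X1)–(X3), we associate a graph with each node and use the potential

$$
\Phi=\sum_{\text{components}}W\ln W,
$$

where $W$ is the weight of a component. Initially $\Phi\le2\nu\ln(2\nu)$, and always $\Phi\ge0$. We will show that passing to a face does not increase $\Phi$, and that every branching satisfies

$$
\text{cost}\le8\delta\cdot(\text{decrease of }\Phi). \tag{7}
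$$

These facts give the bound $\Gamma$.

**Flows (X3).** Each node is the flow polytope of a network with the original arcs. Let $H$ be obtained from this network by deleting the arcs whose flow is constant on $P$. The affine hull of $P$ is given by flow conservation and the bounds that are tight throughout $P$. Thus $K(P)$ is the circulation space of $H$. Give every node length and cost $1$. Passing to a face deletes arcs of $H$ and cannot increase $\Phi$.

Suppose that every component of $H$ has undirected diameter at most $\rho$. The fundamental cycles of a breadth-first forest then have at most $2\rho+1\le\ell$ arcs. A circulation $x-x'$ is a combination of these cycles, with its values on the nonforest arcs as coefficients. Their absolute values sum to at most $nU$, so (1) holds.

Otherwise apply Lemma 3 to a component. For each $i\in N^0$, branch on the net flow along the arcs of $H$ between $i$ and $N^-$. This is an integer in $[-nU,nU]$, so the cost is $s=|N^0|\le\delta V$. Fixing this value amounts to splitting $i$ into two nodes with integer supplies, one of which carries exactly those arcs. Each child is therefore again an admissible flow polytope.

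The component separates into parts of sizes $W_1=|N^-\cup N^0|$ and $W_2=|N^+\cup N^0|$. Here

$$
W_1+W_2=W+s,\qquad W_2\le W,\qquad V\le W_1\le V+s\le3W/4.
$$

In particular, no component ever has more than $\nu$ nodes. The decrease of $\Phi$ is at least

$$
V\ln(4/3)-s\ln W\ge V\bigl(\ln(4/3)-1/8\bigr)\ge V/8,
$$

which proves (7).

**Matroid intersection (X2).** Each node $P$ is a face of $X=B_1\cap B_2$, where $B_1,B_2$ are the base polytopes. Let $F_k$ be the smallest face of $B_k$ containing $P$. The rows tight at $\bar x$ give $K(P)=K(F_1)\cap K(F_2)$.

The sets whose rank inequalities are tight on $F_k$ are closed under union and intersection, and a maximal chain among them spans their incidence vectors [21]. Consequently there is a partition $\Pi_k$ of the ground set such that

$$
K(F_k)=\{z\mid z(Z)=0\text{ for all }Z\in\Pi_k\}.
$$

For each block $Z$, the sum $x(Z)$ has a constant integer value $r(Z)$ on $F_k$. Two elements $e,f$ share a block exactly when both points $\bar x\pm(\chi_e-\chi_f)/(n+1)$ lie in $B_k$, where $\chi_e$ is a unit vector. Thus the partitions are computable.

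An element fixed at $0$ or $1$ on $P$ is fixed on both $F_k$, so it is a singleton block of both partitions. Discard the elements fixed at $0$. Let $H$ be the bipartite multigraph whose nodes are the remaining blocks, with one arc for each element, directed from its block in $\Pi_1$ to its block in $\Pi_2$. Then $K(P)$ is the circulation space of $H$.

Give block $Z$ length $1$ and cost $r(Z)\ge1$. The total weight is $2\nu$. Passing to a face refines the partitions and divides the weight of each block among its parts, so $\Phi$ cannot increase.

If all components have diameter at most $\rho$, then (1) follows as for flows. Otherwise apply Lemma 3, and branch on which $r(Z)$ elements of each $Z\in N^0$ belong to the base. There are at most $n^{\kappa(N^0)}$ choices, so the cost is $\kappa(N^0)$.

In a child, every element of these blocks is discarded or forms a component of weight $2$. Every other component arising from the old one uses parts of blocks from only one of $N^-$ and $N^+$. Since $W>\rho\ge4$, all the weight of $N^-\cup N^0$ moves into components of weight at most $W/2$. Thus $\Phi$ decreases by at least $V\ln2$, and (7) holds.

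**Perfect matchings (X1).** Each node $P$ is a face of $X$. Use the support graph, consisting of the edges that are not identically zero on $P$, and let $W$ count the vertices of a component. Passing to a face cannot increase $\Phi$.

The perfect matching polytope of the support graph is a product over its components, and so is its face $P$. We may therefore treat one component at a time. If $W\le2\rho$, the difference of two matchings on the component is itself short. Assume that $W>2\rho$.

Write $\partial S$ for the set of edges leaving $S$. An odd set $S$ is *tight* if $x(\partial S)=1$ throughout $P$. We use the standard uncrossing fact that a maximal laminar family $\mathcal L$ of tight sets, including the singletons, spans all tight cuts on the support graph (see [19]). Thus, on this component,

$$
K(P)=\{z\mid z(\partial S)=0\text{ for all }S\in\mathcal L\}. \tag{8}
$$

A laminar family satisfying (8) can be computed in polynomial time. If $z\notin K(P)$ satisfies the equations already known, separating $\bar x+\theta z$ for small $\theta>0$ gives a new tight cut, and uncrossing it enlarges the family.

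Replace each member of $\mathcal L$ by the smaller side of its cut within the component. If some member $S$ has more than $\rho$ vertices, branch on the unique matching edge in $\partial S$. This has cost $1$. In a child, the chosen edge is isolated and the other edges of the cut disappear. All vertices of $S$ then lie in components of size at most $W/2$. Hence $\Phi$ decreases by at least $\rho\ln2$, and (7) holds.

Otherwise all members have size at most $\rho$. No two of them cover the component, so the family is still laminar. Its maximal members $S_1,\dots,S_m$ partition the vertices. Contract them and omit their internal edges to obtain a connected multigraph $H$. Give node $i$ length $|S_i|$ and cost $1$. The total weight is $W$.

Suppose that $H$ has diameter greater than $\rho$. Apply Lemma 3 and branch on the matching edge in $\partial S_i$ for every $i\in N^0$, at cost $|N^0|$. In a child, consider a component that meets a set indexed by $N^-\cup N^0$. It is an isolated edge, or lies inside one set indexed by $N^0$, or lies inside the union of those indexed by $N^-$. Its size is at most $W/2$ in each case. Thus $\Phi$ decreases by at least $V\ln2$, and (7) holds.

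It remains to prove (1) when $H$ has diameter at most $\rho$. For each $e\in\partial S_i$, take a matching in $P$ that contains $e$, and let $q_{i,e}$ be the incidence vector of its edges inside $S_i$. For an edge $e$ of $H$ joining $i$ and $j$, define

$$
\widehat{\chi_e}=\chi_e+q_{i,e}+q_{j,e},
$$

and extend this lifting linearly. The norm $\|\widehat{\chi_e}\|_1=(|S_i|+|S_j|)/2$ is the length of $e$ in $H$.

For $S\in\mathcal L$ with $S\subseteq S_i$, tightness shows that $\widehat{\chi_e}(\partial S)$ equals $1$ if $e\in\partial S_i$ and $0$ otherwise. Call a vector on the edges of $H$ *balanced* if its sum at every node is zero. By (8), balanced vectors lift into $K(P)$.

Let $x,x'$ be vertices of $P$, and let $z$ be the restriction of $x-x'$ to $H$. It is balanced, and $\|z\|_1\le m$. If $e_i,e_i'$ are the edges of the two matchings in $\partial S_i$, then on this component

$$
x-x'=\widehat z+\sum_i(x|_{S_i}-q_{i,e_i})-\sum_i(x'|_{S_i}-q_{i,e_i'}), \tag{9}
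$$

where $x|_{S_i}$ denotes restriction to the edges inside $S_i$. Each of the $2m$ vectors in parentheses has norm at most $\rho$. It lies in $K(P)$ by (8), because its two terms come from matchings in $P$ that use the same edge of $\partial S_i$.

To decompose $z$, take a rooted shortest path tree of $H$. Let $\tau_i$ have the entries $+1,-1,+1,\dots$ along the tree path from $i$ to the root, with $\tau_{\rm root}=0$. For $e=ij$, put

$$
g_e=\chi_e-\tau_i-\tau_j.
$$

This vector has sum zero at every node except possibly the root, where its sum is some $\sigma_e\in\{0,\pm2\}$. Since $z$ is balanced,

$$
z=\sum_ez_eg_e,\qquad \sum_ez_e\sigma_e=0.
$$

If all $\sigma_e$ vanish, set $g_e'=g_e$. Otherwise fix an edge $f$ with $\sigma_f\ne0$, and set $g_e'=g_e-(\sigma_e/\sigma_f)g_f$. In either case the $g_e'$ are balanced integer vectors, and $z=\sum_ez_eg_e'$.

Every edge and every tree path to the root has length at most $\rho$. Hence $\|\widehat{g_e'}\|_1\le6\rho=\ell$. Together with (9), this represents $x-x'$ on the component by members of $G(P)$, with absolute coefficients summing to at most $3m$. Over all components the sum is at most $3\nu\le M$, which proves (1).

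**Difference constraints (X4).** Join two variables if a difference constraint between them is tight throughout $P$. Call a resulting connected class *free* if none of its bounds is tight throughout $P$. The indicator vectors of the free classes form a basis of $K(P)$.

If every free class has at most $\rho$ members, then (1) holds with absolute coefficients summing to at most $nU$. Otherwise branch on the value of one variable in a larger free class. This has cost $1$, preserves the class (X4), and makes more than $\rho$ further variables constant. The total cost is at most $\nu/\rho\le\Gamma$. ∎

### 3.2. Accelerating Method

An $\ell$-generated node can be reduced without branching, and one reduction is valid for the entire cell.

**Theorem 3.** *Let $P$ be admissible and $\ell$-generated, let $\lambda^0$ lie in a cell $\Omega$, and put $w^0=C^T\lambda^0$.*

*(i) If $(w^0)^Tx$ is constant on $P$, then so is $\lambda^TCx$ for every $\lambda\in\Omega$.*

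*(ii) Otherwise there is a nonempty proper face of $P$ that contains every integer minimizer of $\lambda^TCx$ over $P$, for every $\lambda\in\Omega$. For our nodes and rational data, it can be found in polynomial time.*

*Proof.* In (i), we have $|w^0|_P=0$. Theorem 1 gives $|C^T\lambda|_P=0$, and (2) gives the conclusion.

In (ii), we have $|w^0|_P>0$ by (2). Scale $w^0$ so that $|w^0|_P=1$. Let $x^0$ and $x^1$ minimize and maximize $(w^0)^Tx$ over $P$. By linear programming duality, there are at most $n$ rows tight at $x^0$, with multipliers $y_i\ge0$, such that

$$
(w^0)^T(x-x^0)=\sum_iy_i(b_i-a_i^Tx). \tag{10}
$$

Choose the row $k$ whose term is largest at $x=x^1$. This choice does not depend on the scaling. By (2), the term is at least $1/(nM\ell)$. Row $k$ therefore defines a proper face, which contains $x^0$. Its slack at $x^1$ is $a_k^T(x^0-x^1)\le nU$, so

$$
y_k\ge\frac1{M^3\ell}. \tag{11}
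$$

Now let $\lambda\in\Omega$, scale $w=C^T\lambda$ so that $|w|_P=1$, and let $x^*$ be an integer minimizer of $w^Tx$ over $P$. By (2) and (4),

$$
(w^0)^T(x^*-x^0)\le(w^0-w)^T(x^*-x^0)\le M/R.
$$

All terms in (10) are nonnegative at $x^*$. Using (11), we obtain

$$
0\le b_k-a_k^Tx^*\le M^4\ell/R=1/2.
$$

This slack is an integer, so it is zero. ∎

### 3.3. Algorithmic Statement

**Step 0.** Set $\rho=\lceil\sqrt{\nu/p}\,\ln(4\nu)+16\ln^2(4\nu)\rceil$ and $\Lambda=\emptyset$. Compute a representative $\lambda^0$ of each cell. For each representative, perform Steps 1–3, starting with the single active node $X$, until no active node remains.

**Step 1.** Remove an active node $P$ and apply the rule of Theorem 2. If it specifies a branching, make the children active and return to Step 1.

**Step 2.** If $(\lambda^0)^TCx$ is not constant on $P$, make the face from Theorem 3(ii) active and return to Step 1.

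**Step 3.** Add any vertex of $P$ to $\Lambda$ and return to Step 1.

**Step 4.** After all cells have been processed, output $\Lambda$. To solve (MP), apply Lemma 1.

### 3.4. Convergence of the Algorithm

**Theorem 4.** *The algorithm terminates, and $\Lambda$ is a complete list.*

*Proof.* A path in a search tree contains at most $\Gamma$ branchings, by Theorem 2. It contains at most $n$ applications of Step 2, since each lowers the dimension. Thus every tree is finite.

Let $t^*$ be a vertex of $Y$. The vectors $\lambda$ for which $t^*$ uniquely minimizes $\lambda^Tt$ over $Y$ form a nonempty open set. Choose such a $\lambda$ inside a cell, and choose a vertex $x^*$ of $X$ with $t(x^*)=t^*$.

In the tree of that cell, every nonleaf node containing $x^*$ has a child containing $x^*$. For Step 1 this holds because $x^*$ is an integer point, and for Step 2 it follows from Theorem 3(ii). Hence some node $P$ containing $x^*$ reaches Step 3. By Theorem 3(i), $\lambda^TCx$ is constant on $P$. Every point of $P$ is then a minimizer over $X$ and has image $t^*$. ∎

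### 3.5. Computational Complexity of the Algorithm

**Theorem 5.** *Let $X$ belong to one of (X1)–(X4). For every real affine map $t:\mathbb R^n\to\mathbb R^p$, the image $t(X)$ has at most*

$$
M^{O(\sqrt{p\nu}\,\log\nu+p\log^2\nu)} \tag{12}
$$

*vertices. The implied constant is absolute. For rational data, the algorithm computes a complete list in time bounded by (12) times $L^{O(1)}$.*

*Proof.* A branching of cost $\kappa$ has at most $M^\kappa$ children, and the costs along any path sum to at most $\Gamma$. By induction from the leaves, each tree has at most $M^\Gamma$ leaves. Theorem 1 and (5) give

$$
|\Lambda|\le M^{O(p\rho+\nu\log^2\nu/\rho)}.
$$

The choice of $\rho$ in Step 0 turns this into (12). This count does not use rationality, so Theorem 4 proves the vertex bound.

Each tree has depth at most $n+\Gamma$. At each node we examine at most $M^\Gamma$ candidate children, in polynomial time each. Adding the time in Theorem 1(i) proves the running time bound. ∎

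**Corollary 1.** *Fix $p$, and suppose that $n$ and $U$ are bounded by a fixed polynomial in $\nu$. This holds, in particular, for assignment and perfect matching in simple graphs. In each of the four classes:*

*(i) For arbitrary real $c_1,c_2$, the function $\theta\mapsto\min_{x\in X}(c_1+\theta c_2)^Tx$ has $2^{O(\sqrt\nu\log^2\nu)}$ breakpoints.*

*(ii) For rational data and fixed rational exponents, (MP) is solved exactly in time $2^{O(\sqrt\nu\log^2\nu)}L^{O(1)}$. If the exponents are positive, the solution returned is an integer point.*

*Proof.* Distinct linear pieces in (i) correspond to distinct vertices of the image under $x\mapsto(c_1^Tx,c_2^Tx)$. Both statements now follow from Theorem 5 and Lemma 1. ∎

## 4. Worst-Case Examples

We now show that the square root in Theorem 5 is necessary for (X4). Parametric examples with this rate of growth go back to Carstensen [10]. The construction below combines Matsui's linearization of a square [2] with the doubling of variables used in [23].

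**Theorem 6.** *Consider the class (X4) with $U=1$.*

*(i) For $2\le p\le\nu$, some image set has $2^{\Omega(\sqrt{p\nu})}$ vertices.*

*(ii) Under the Exponential Time Hypothesis, (MP) with $p=2$ and $\gamma_1=\gamma_2=1$ cannot be solved exactly in time $2^{o(\sqrt\nu)}L^{O(1)}$.*

*Proof.* Take variables $\alpha_i,\beta_i$ for $1\le i\le k$ and $y_{ij}$ for $i\ne j$, all in $[0,1]$, subject to $y_{ij}\ge\alpha_i$ and $y_{ij}\ge\beta_j$. There are $k^2+k$ variables. Define

$$
\xi_i=\frac{\alpha_i+1-\beta_i}{2},\qquad \eta_{ij}=\frac{y_{ij}-\beta_j+y_{ji}-\beta_i}{2},
$$

$$
s_1=\sum_i4^i\xi_i,\qquad s_2=\sum_i16^i\xi_i+2\sum_{i<j}4^{i+j}\eta_{ij}.
$$

The constraints imply $\eta_{ij}\ge\max\{0,\xi_i+\xi_j-1\}$.

At an integer point, $\xi\in\{0,\tfrac12,1\}^k$. Let $J=\{j\mid\xi_j=\tfrac12\}$. The difference $\eta_{ij}-\xi_i\xi_j$ is at least $-1/4$ when $i,j\in J$, and is nonnegative otherwise. Therefore

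$$
s_2-s_1^2\ge\frac14\sum_{j\in J}16^j\Bigl(1-2\sum_{i<j}4^{i-j}\Bigr)\ge|J|. \tag{13}
$$

For every $\xi\in\{0,1\}^k$, the choice $\alpha=\xi$, $\beta=1-\xi$, and $y_{ij}=\max\{\alpha_i,\beta_j\}$ gives $\eta_{ij}=\xi_i\xi_j$ and $s_2=s_1^2$.

(i) By (13), the image under $(s_1,s_2)$ lies in the convex set $s_2\ge s_1^2$. It contains $2^k$ distinct points of the bounding parabola, all of which must be vertices. Take the product of $\lfloor p/2\rfloor$ copies, with $k$ maximal subject to $(k^2+k)\lfloor p/2\rfloor\le\nu$. Add unused variables and a constant coordinate if necessary. The image has at least $2^{k\lfloor p/2\rfloor}=2^{\Omega(\sqrt{p\nu})}$ vertices, and a translation makes all factors positive.

(ii) Let a graph on $\{1,\dots,k\}$ have edge set $E$ and independence number $a$. The minimum of $\sum_{ij\in E}\xi_i\xi_j-\sum_i\xi_i$ over $\{0,1\}^k$ is $-a$. Put

$$
s_3=s_2+\sum_{ij\in E}\eta_{ij}-\sum_i\xi_i.
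$$

At an integer point, rounding $\xi$ down and using (13) gives $s_3-s_1^2\ge-a+|J|/2$. A maximum independent set attains $-a$. Thus $-a$ is the minimum of $s_3-s_1^2$ over the integer points.

Choose an integer $T$ with $O(k)$ bits such that $T\ge8\max\{1,|s_1|,|s_3|\}$ throughout the polytope. The two affine factors $T^2+2s_3\pm2Ts_1$ are positive, and their product satisfies

$$
\frac{\phi-T^4}{4T^2}=s_3-s_1^2+\frac{s_3^2}{T^2}.
$$

The last term lies in $[0,1/64]$, and $\phi$ attains its minimum at an integer point. Hence the optimal value determines $a$.

Since $\nu=k^2+k$, the stated running time would compute independence numbers in time $2^{o(k)}$. This contradicts the Exponential Time Hypothesis [24]. ∎

## 5. Conclusion

For a fixed number of factors and polynomially bounded $n$ and $U$, the image sets of the four classes have $2^{O(\sqrt\nu\log^2\nu)}$ vertices, independently of the costs. This gives subexponential exact algorithms for their multiplicative programs and a subexponential bound for parametric assignment and matching. For closures, it determines the logarithm of the worst-case number of vertices up to logarithmic factors.

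For assignment, a gap remains between $2^{\Omega(\log^2\nu)}$ and our bound, and we have not decided whether the two-factor problem is polynomially solvable. Theorem 6 shows that lowering the power of $\nu$ will require a property of matchings that closures do not share.

## References

[1] H. Zhou, G. Li, X. Gao, and Z. Hou, "Image space accelerating algorithm for solving a class of multiplicative programming problems," *Mathematical Problems in Engineering*, 2022.

[2] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, 1996.

[3] W. Kern and G. J. Woeginger, "Quadratic programming and combinatorial minimum weight product problems," *Mathematical Programming*, vol. 110, 2007.

[4] V. Goyal, L. Genc-Kaya, and R. Ravi, "An FPTAS for minimizing the product of two non-negative linear cost functions," *Mathematical Programming*, vol. 126, 2011.

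[5] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, 2013.

[6] J. A. Kelner and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization," *FOCS*, 2007.

[7] S. Onn and U. G. Rothblum, "Convex combinatorial optimization," *Discrete & Computational Geometry*, vol. 32, 2004.

[8] Y. Berstein and S. Onn, "Nonlinear bipartite matching," *Discrete Optimization*, vol. 5, 2008.

[9] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[10] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983; see also *Mathematical Programming*, vol. 26, 1983.

[11] G. Ruhe, "Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh," *Zeitschrift für Operations Research*, vol. 32, 1988.

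[12] D. Eppstein, "The parametric closure problem," *ACM Transactions on Algorithms*, vol. 14, 2018.

[13] P. Hrubeš and A. Yehudayoff, "Shadows of Newton polytopes," *Computational Complexity Conference*, 2021.

[14] P. Koiran, N. Portier, S. Tavenas, and S. Thomassé, "A τ-conjecture for Newton polygons," *Foundations of Computational Mathematics*, vol. 15, 2015.

[15] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research*, vol. 34, 1986.

[16] B. Awerbuch, "Complexity of network synchronization," *Journal of the ACM*, vol. 32, 1985.

[17] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *Journal of the ACM*, vol. 46, 1999.

[18] S. Fenner, R. Gurjar, and T. Thierauf, "Bipartite perfect matching is in quasi-NC," *STOC*, 2016.

[19] O. Svensson and J. Tarnawski, "The matching problem in general graphs is in quasi-NC," *FOCS*, 2017.

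[20] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[21] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[22] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988, Chapter 6.

[23] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality," *Mathematical Programming*, vol. 62, 1993.

[24] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.
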